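# Shrunk DPM-Solver: Improving Data Prediction on Every Distribution without Model Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

DPM-Solver-v3 lowers the discretization error of diffusion ODE solvers by adapting their parameterization to statistics of the pretrained model. We ask whether one has to look at the model at all: does some fixed parameterization beat data prediction on *every* data distribution? For exact denoisers, with the leading squared local error summed over a uniform log-SNR grid, the answer is no at orders one and two, and yes at every higher order. At order three it suffices to subtract $h^2/8$ from one coefficient of DPM-Solver++. This lowers the summed error for every step size $h$ below a universal threshold, in every dimension, for all nonconstant data with finite moments. A second fixed choice lowers the leading error on all such data and has end-to-end error $O(e^{-9/h})$ on every Gaussian. We also find the minimax parameterization for Gaussian data at every order. On a $1/f^2$ spectrum no element-wise statistics improve on it asymptotically, and DPM-Solver-v3 gains nothing over data prediction.

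## 1 Introduction

A diffusion probabilistic model (DPM) can be sampled by solving an ODE [1]. The usual training-free solvers [2–6] integrate a linear term exactly and replace a chosen function of the network output by a polynomial. That function is the *parameterization*. The standard choice is the predicted data, as in DPM-Solver++ [5].

Zheng, Lu, Chen and Zhu [7] turned this choice into an optimization problem. Their DPM-Solver-v3 selects a parameterization from *empirical model statistics* (EMS), which must be estimated for each model. They interpret data prediction as a model-agnostic approximation of their method. Whether it is the best model-agnostic choice has, to our knowledge, not been asked.

In this work, we show that the answer changes at order three. At orders one and two, any other fixed parameterization is worse on some distribution. From order three on, explicit fixed parameterizations are better on all nonconstant distributions at once. They work by shrinking the extrapolation coefficients, much as shrinkage improves the usual estimator of a normal mean from dimension three on [8].

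The proof views the predicted data along an ODE trajectory as a signal in log-SNR. We show that this signal has a minimum energy, attained exactly by Gaussian data, and that the energy cannot concentrate at low frequencies. Polynomial extrapolation is tuned to frequency zero, so it is mistuned for every distribution. The constants do not depend on the dimension, and no smoothness of the data is needed.

## 2 Background

### 2.1 Diffusion Probabilistic Models

Let the data $X\in\mathbb R^d$ have finite moments of all orders, and put $v=\mathbb E|X-\mathbb EX|^2$. We use the half log-SNR $\lambda\in\mathbb R$ as time, write $\sigma=e^{-\lambda}$, and divide the state by the signal scale: $y_\lambda=x_\lambda/\alpha_\lambda$. With $Z\sim\mathcal N(0,I)$, the exact denoiser and the diffusion ODE are
$$
m(y,\lambda)=\mathbb E[X\mid X+\sigma Z=y],\qquad y_\lambda'=m(y_\lambda,\lambda)-y_\lambda. \tag{1}
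$$
We consider the random trajectory for which $y_\lambda$ has the law of $X+\sigma Z$. A prime or $\partial$ denotes the derivative along it. Put
$$
m_\lambda=m(y_\lambda,\lambda),\qquad w=m'=\partial(\partial+1)y.
$$
For random vectors, $\langle F,G\rangle=\mathbb E[F\cdot G]$ and $\|F\|^2=\langle F,F\rangle$.

### 2.2 Parameterizations and Their Local Errors

Given element-wise coefficients $l_\lambda,s_\lambda,b_\lambda$, the order-$k$ predictor of [7] sets $f=-(y'+ly)$. It interpolates, at $k$ past points, a function $g$ with $g'=e^{-\int s}(f'-sf-b)$. By the interpolation remainder, its one-step error (exact minus numerical) at step size $h$ is $\gamma_kh^{k+1}Ly+O(h^{k+2})$, where
$$
Ly=(\partial-s)^{k-1}\big[(\partial-s)(\partial+l)y+b\big]. \tag{2}
$$
Here $\gamma_k=\frac12,\frac5{12},\frac38,\dots$ are the Adams–Bashforth constants. Three choices matter to us.

- Data prediction has $(l,s,b)=(1,0,0)$ and gives $L_k^{++}y=\partial^{k-1}w$. For $k=1$ this is DDIM [2].
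- Noise prediction has $(l,s,b)=(0,-1,0)$ and gives $(\partial+1)^{k-1}w$.
- The EMS take $l$ to be the mean diagonal of $I-\nabla_ym$, and $(s,b)$ to be the coefficients of the coordinatewise regression of $f'$ on $f$. We write $L_k^{\rm v3}$ for the resulting operator.

## 3 Method

We first formulate the comparison and settle orders one and two. We then state two properties shared by all diffusion ODEs and use them to construct the solvers.

### 3.1 Total Error of a Parameterization

A *parameterization of order $k$* is any operator
$$
Ly=y^{(k+1)}+\sum_{j=0}^kp_j(\lambda)\,y^{(j)}+b(\lambda)
$$
with continuous element-wise coefficients. This class contains (2). Each member is the leading error of a $k$-step solver: take the Adams–Bashforth step and subtract $\gamma_kh^{k+1}(\sum_jp_jy^{(j)}+b)$, estimating the derivatives from the stored evaluations. Its *total error* is
$$
\mathcal E(L)=\int_{\mathbb R}\|Ly_\lambda\|^2\,d\lambda. \tag{3}
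$$
For $k=1$, the integrand is the objective that defines $(s,b)$ in [7].

**Theorem 3.1** (Optimality of data prediction, proof in Appendix B.2).

(a) *For every $k$ and every $X$, data prediction minimizes $\mathcal E$ among constant-coefficient parameterizations with real characteristic roots. These include noise prediction and every constant choice of $(l,s,b)$.*

(b) *Let $k\le2$, and let $L$ have arbitrary $\lambda$-dependent coefficients. If $\mathcal E(L)\le\mathcal E(L_k^{++})$ for every Gaussian $X$ in $\mathbb R^d$, degenerate ones included, then $L=L_k^{++}$.*

A uniform improvement at these two orders must therefore use the model. At order one, the EMS provide such an improvement.

**Proposition 3.2** (The EMS always improve DDIM, proof in Appendix B.2). *For every $X$,*
$$
\mathcal E(L_1^{\rm v3})\le\mathcal E(L_1^{++})-\sum_{i=1}^d\int_{\mathbb R}\sigma^2(1-l_{\lambda,i})^3\,d\lambda,
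$$
*and the subtracted term is positive when $v>0$.*

The criterion (3) thus reproduces two empirical findings of [5, 7]: data prediction improves on noise prediction, and the first-order DPM-Solver-v3 improves on DDIM.

### 3.2 Two Universal Inequalities

Put $M_j=\int\|w^{(j)}\|^2d\lambda$, so that $\mathcal E(L_k^{++})=M_{k-1}$. Let $\mathsf T_\lambda$ be the tensor of third central moments of $Z$ given $X+\sigma Z$, with the Frobenius norm.

**Theorem 3.3** (Sum rule and frequency bound, proof in Appendix B.3). *For every $X$,*
$$
M_0=\frac v4+\frac12\int_{\mathbb R}\sigma^2\,\mathbb E|\mathsf T_\lambda|^2\,d\lambda. \tag{4}
$$
*In particular $M_0\ge v/4$, with equality exactly when $X$ is Gaussian. If $v>0$, then*
$$
M_{j+1}>\tfrac15M_j\qquad\text{for all }j\ge0. \tag{5}
$$

At a given total variance, all Gaussians are equally easy for DDIM under (3), and all other distributions are strictly harder. The constant in (5) cannot exceed $1/2$, the Gaussian value of $M_1/M_0$.

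### 3.3 Developing the Shrunk Solver

#### 3.3.1 Local Error

For $k\ge3$ and scalars $\kappa,\beta$, define
$$
L_k^{\kappa,\beta}y=\partial^{k-3}(\partial^2+\beta\partial+\kappa)w.
$$

**Theorem 3.4** (Improvement at every order from three, proof in Appendix B.3). *Let $k\ge3$, $\kappa>0$ and $5\kappa^2+\beta^2\le2\kappa$. Then $\mathcal E(L_k^{\kappa,\beta})<\mathcal E(L_k^{++})$ in every dimension and for every $X$ with $v>0$. Both errors vanish when $v=0$.*

The quadratic factor has nonreal roots, so these solvers fit oscillating functions of $\lambda$. By Theorem 3.1(a), a constant-coefficient improvement has to do so.

We now turn to finite steps at order three. Let $\xi$ have density $he^{h\xi}/(e^h-1)$ on $[0,1]$. The exact solution of (1) satisfies
$$
y_{\lambda+h}=e^{-h}y_\lambda+(1-e^{-h})\,\mathbb E_\xi\, m_{\lambda+h\xi}.
$$
Put $c_1=\mathbb E\xi$, $c_2=\mathbb E\,\xi(\xi+1)/2$ and $\Delta m_n=m_n-m_{n-1}$. On the grid $\lambda_n=\tau+nh$, the *shrunk solver* is
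$$
y_{n+1}=e^{-h}y_n+(1-e^{-h})\Big[m_n+\big(c_1-\tfrac38\kappa h^2\big)\Delta m_n+\big(c_2-\tfrac38\beta h\big)\Delta^2m_n\Big]. \tag{6}
$$
For $\kappa=\beta=0$ this is the third-order multistep DPM-Solver++, in the exact-interpolation form of [7].

Let $\mathcal R_h(\kappa,\beta)$ be the sum over $n\in\mathbb Z$ of the mean squared one-step errors of (6) from exact past values, averaged over $\tau\in[0,h]$. Taylor's formula and Lemma B.1 give
$$
h^{-7}\mathcal R_h(\kappa,\beta)\longrightarrow(3/8)^2\,\mathcal E(L_3^{\kappa,\beta})\qquad(h\to0), \tag{7}
$$
uniformly for bounded $(\kappa,\beta)$. The rate in (7) depends on the data. The next theorem holds with a threshold that does not.

**Theorem 3.5** (Uniform improvement at finite step size, proof in Appendix B.4). *There is a universal $h_0>0$ such that*
$$
\mathcal R_h(\tfrac13,0)<\mathcal R_h(0,0)
$$
*for every $0<h\le h_0$, every dimension and every $X$ with $v>0$.*

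This solver differs from DPM-Solver++ only in that $c_1$ becomes $c_1-h^2/8$.

#### 3.3.2 Global Error

Local errors can cancel, so reducing them need not reduce the final error. On Gaussian data, Appendix B.5 shows that (6) multiplies the centered sample by $1-\frac3{16}(\kappa-\beta/2)h^3+O(h^4)$. DPM-Solver++ therefore has a cancellation on Gaussians that the solver of Theorem 3.5 loses. The second parameter restores this cancellation and extends it to all orders.

A *full run* from the seed $z$ is the solution of (6) on the whole grid with $e^{\lambda_n}y_n\to z$ as $n\to-\infty$. Let $\hat X$ be its limit as $n\to\infty$. Let $X(z)$ be the endpoint of the exact trajectory from the same seed.

**Theorem 3.6** (Local improvement with exponential Gaussian accuracy, proof in Appendix B.5). *There are universal constants $C,h_1$ and numbers $\beta_h=\frac13+O(h)$ such that the solver with parameters $(\frac16,\beta_h)$ has both properties below.*

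(a) *For every $X$ with $v>0$, $\ \lim_{h\to0}\mathcal R_h(\frac16,\beta_h)/\mathcal R_h(0,0)<1$.*

(b) *For every Gaussian $X$, every grid offset, every seed and every $h\le h_1$,*
$$
|\hat X-X(z)|\le Ce^{-9/h}\,|X(z)-\mathbb EX|.
$$

### 3.4 Comparison with Existing Methods

The shrunk solver uses the same evaluations and memory as DPM-Solver++. Unlike DPM-Solver-v3 and learned solvers, it uses no information about the model. It does not beat DPM-Solver-v3 on all data, since the latter is exact on Gaussians with diagonal covariance. It does so on the image-like Gaussian model of Section 4.2. Appendix A discusses further related work.

## 4 Exact Evaluation on Gaussian Data

### 4.1 Main Results

Define polynomials by $S_0=1$, $S_1(x)=x$ and $S_{n+1}=xS_n+\frac{n(n+1)}4S_{n-1}$. Put $L_k^*y=S_{k-1}(\partial)w$. For example, $L_3^*=L_3^{1/2,0}$.

**Theorem 4.1** (Exact errors, proof in Appendix B.6). *For every Gaussian $X$,*
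$$
\mathcal E(L_k^*)=\frac{k!\,(k-1)!}{4^k}\,v,\qquad \mathcal E(L_k^{++})=\frac{2(2k-1)!}{\pi^{2k}}\Big(\sum_{j\ge1\text{ odd}}j^{-2k}\Big)v.
$$
*For $v>0$, the ratio $\big(\mathcal E(L_k^{++})/\mathcal E(L_k^*)\big)^{1/(2k)}$ is less than $4/\pi$ and tends to $4/\pi$ as $k\to\infty$.*

This ratio is the factor by which the step can grow at equal local error per unit step.

### 4.2 The Value of Statistics on a $1/f^2$ Spectrum

Natural images have a power spectrum close to $1/f^2$ [9]. In two dimensions this makes the $j$-th covariance eigenvalue proportional to $1/j$. For $d$ a power of two, let $X_d$ be the centered Gaussian with eigenvalues $1,\frac12,\dots,\frac1d$ and a Hadamard eigenbasis. Like Fourier modes, these eigenvectors are spread evenly over the coordinates.

**Theorem 4.2** (Minimax parameterization, proof in Appendix B.6). *Fix $k$. For the data $X_d$, as $d\to\infty$,*
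$$
\inf_L\mathcal E(L)=(1-o(1))\,\mathcal E(L_k^*),\qquad \mathcal E(L_k^{\rm v3})\ge(1-o(1))\,\mathcal E(L_k^{++}).
$$
*The infimum ranges over all parameterizations of order $k$, chosen with full knowledge of the data distribution.*

Thus $L_k^*$ minimizes the worst case of $\mathcal E/v$ over Gaussians of all dimensions, even against competitors that know the model. Table 1 lists the third-order values.

**Table 1.** Total error at order three, relative to DPM-Solver++. The second row concerns $X_d$. The other values hold for every nonconstant Gaussian.

| Parameterization | Uses the model | Relative error | Proved better on all nonconstant data |
|---|---|---|---|
| Noise prediction | no | $3$ | no |
| DPM-Solver-v3 | yes | $\ge1-o(1)$ | no |
| Shrunk, $(\frac16,\frac13)$ | no | $11/12$ | yes |
| Shrunk, $(\frac13,0)$ | no | $7/9$ | yes |
| Shrunk, $(\frac25,0)$ | no | $19/25$ | yes |
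| Minimax, $(\frac12,0)$ | no | $3/4$ | open |

## 5 Conclusion

Under the total local error, data prediction can be uniformly improved without model statistics exactly when the order is at least three. The cause is a frequency bound that every diffusion ODE satisfies. On the $1/f^2$ model, a fixed third-order solver that improves on all data removes 24% of the error, and the best element-wise statistics remove 25% in the limit.

**Limitations.** We treat exact denoisers, predictors without correctors, and uniform grids on the whole log-SNR line. We report no experiments on trained networks. The gains at practical orders are modest, $h_0$ is not explicit, and we do not know the best constant in (5). End-to-end accuracy is proved only for Gaussian data.

## References

[1] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

[2] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR 2021.

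[3] Q. Zhang, Y. Chen. Fast sampling of diffusion models with exponential integrator. ICLR 2023.

[4] C. Lu et al. DPM-Solver. NeurIPS 2022.

[5] C. Lu et al. DPM-Solver++. arXiv:2211.01095.

[6] W. Zhao et al. UniPC. NeurIPS 2023.

[7] K. Zheng, C. Lu, J. Chen, J. Zhu. DPM-Solver-v3: Improved diffusion ODE solver with empirical model statistics. NeurIPS 2023.

[8] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Third Berkeley Symposium, 1956.

[9] D. Field. Relations between the statistics of natural images and the response properties of cortical cells. JOSA A, 1987.

[10] N. Shaul et al. Bespoke solvers for generative flow models. ICLR 2024.

[11] S. Park, Y. J. Lee. Dual-Solver. arXiv:2603.03973.

[12] T. Zhao et al. DyWeight. arXiv:2603.11607.

[13] S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392.

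[14] S. Zhang. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113.

[15] N. Brosse, A. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.

[16] W. Gautschi. Numerical integration of ordinary differential equations based on trigonometric polynomials. Numer. Math., 1961.

[17] J. Hodges, E. Lehmann. Some applications of the Cramér–Rao inequality. Second Berkeley Symposium, 1951.

[18] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.

[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[20] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.

[21] L. Trefethen, J. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.

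[22] R. Koekoek, P. Lesky, R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, §9.7. Springer, 2010.

## A Related Work

### A.1 Solvers and Error Analyses

The closest work is [7], which supplies the family (2) and the local-error objective. Later methods learn parameterizations or multistep coefficients for a given model [10–12].

Hurault, Moreau and Peyré [13] compute leading discretization errors for Gaussian data, and find a level of stochasticity that cancels them in all eigendirections. Zhang [14] uses the integrability of DDIM's Gaussian local error over log noise. Brosse and Dalalyan [15] study universal local error bounds at first order. We know of no earlier result showing that a fixed solver of the same order has smaller total local error than DPM-Solver++ on every distribution.

Several of our tools are borrowed:

- Fitting multistep methods to oscillating functions is due to Gautschi [16].
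- The differential inequality in Theorem 3.1(b) is the admissibility argument of Hodges and Lehmann [17].
- The quadratic case of (14) is an integrated form of the second derivative of the MMSE [18]. Tracking trace functions of a posterior covariance is standard in stochastic localization [19].
- Controlling the Jacobian of a heat-flow map by a Hessian bound follows Kim and Milman [20].
- The periodicity argument in Theorem 3.6 is the one behind the exponentially convergent trapezoidal rule [21].

### A.2 Choice of the Error Criterion

Some aggregation over $\lambda$ is necessary. Suppose a fixed third-order parameterization is at least as good as data prediction at every $\lambda$ for all data. As in Appendix B.2, it has the form $w''+\beta(\lambda)w'+\kappa(\lambda)w$. The polynomial $Q_2$ in (13) has two roots in $(0,1)$, and the affine function $\beta Q_1+\kappa$ must vanish at both. Hence $\beta=\kappa=0$.

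Among the weights $e^{2\gamma\lambda}$ with $|\gamma|<1$, the flat weight in (3) is the only difficult case. For $\gamma\ne0$, Plancherel's theorem applied to $e^{\gamma\lambda}w$ shows directly that $(\partial+\gamma)^{k-1}w$ beats data prediction for all $k\ge2$.

## B Proofs

### B.1 Assumptions and Basic Identities

We assume only what is stated in Section 2.1. Put $\zeta=e^\lambda y$, and let $p_\lambda$ be the density of $e^\lambda X+Z$. From now on $\nabla$ and $\nabla_j$ differentiate in $\zeta$. Define
$$
\epsilon=\mathbb E[Z\mid\zeta]=-\nabla\log p_\lambda,\qquad A=\operatorname{Cov}(Z\mid\zeta)\succeq0.
$$
Then
$$
m=\sigma(\zeta-\epsilon),\quad \zeta'=\zeta-\epsilon,\quad \nabla\epsilon=I-A,\quad \nabla m=\sigma A,\quad \nabla A=-\mathsf T,\quad w=-\sigma\epsilon'. \tag{8}
$$

**Lemma B.1.** *The ODE has a global smooth flow that transports the densities $p_\lambda$. The function $\epsilon$ and all its derivatives, in space and along the flow, are bounded in every $L^p$, $p<\infty$, uniformly in $\lambda$. Moreover $\|w^{(n)}_\lambda\|=O(e^{-|\lambda|})$. As $\lambda\to-\infty$, both $A$ and $\nabla A$ are $O(e^{2\lambda})$ in every such $L^p$. The constants may depend on $X$.*

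*Proof.* Two applications of Jensen's inequality give
$$
e^{|\epsilon|^2/2}\le\mathbb E[e^{|Z|^2/2}\mid\zeta]=\big(\mathbb E_Xe^{-|\zeta-e^\lambda X|^2/2}\big)^{-1}\le e^{\mathbb E_X|\zeta-e^\lambda X|^2/2}.
$$
The smooth velocity field therefore has linear growth, and the flow is global. The densities $p_\lambda$ solve its continuity equation.

Along the flow, with $X$ held fixed, $Z=\zeta-e^\lambda X$ has derivative $Z-\epsilon$. Differentiating the posterior weight $e^{-|Z|^2/2}$ gives, for a polynomial $F(Z)$,
$$
\begin{aligned}
\nabla_j\mathbb E[F\mid\zeta]&=\mathbb E[\nabla_jF\mid\zeta]-\operatorname{Cov}(F,Z_j\mid\zeta),\\
\mathbb E[F\mid\zeta]'&=\mathbb E[\nabla F\cdot(Z-\epsilon)\mid\zeta]-\operatorname{Cov}(F,Z\cdot(Z-\epsilon)\mid\zeta).
\end{aligned} \tag{9}
$$
Every derivative of $\epsilon$ is thus a polynomial in posterior moments of $Z$. These are bounded in $L^p$ by conditional Jensen. In particular $\|w^{(n)}\|=O(\sigma)$.

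For $r=e^\lambda\le1$, the same calculation gives
$$
\mathbb E[F(X)\mid\zeta]'=r\operatorname{Cov}\big(F(X),(\zeta+rm-rX)\cdot X\mid\zeta\big).
$$
So $w^{(n)}$ is $r$ times a polynomial in $r$, $\zeta$ and posterior moments of $X$, and $\|w^{(n)}\|=O(r)$. Finally, $A$ and $\nabla A$ are $r^2$ and $r^3$ times posterior central moments of $X$. ∎

These bounds justify the integrations by parts $\mathbb E[\epsilon_jF]=\mathbb E\nabla_jF$ and the differentiations below.

**Evolution identities.** Taking $F=Z_i$ in (9) gives
$$
w_i=\sigma\sum_j(\epsilon_jA_{ij}-\nabla_jA_{ij}),\qquad\text{hence}\qquad \langle w,F\rangle=\sigma\,\mathbb E\operatorname{tr}(A\nabla F) \tag{10}
$$
for vector fields $F$. Let $\mathcal B=\sum_j(\epsilon_j\nabla_j-\nabla_j^2)$, so that $\mathbb E[F\,\mathcal BG]=\mathbb E[\nabla F\cdot\nabla G]$. Differentiate (10) using the full symmetry of $\nabla A$, and then apply the chain rule $\nabla(\epsilon')=(\nabla\epsilon)'+(\nabla\epsilon)A$. This gives
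$$
\nabla w=\sigma(\mathcal BA+A-A^2),\qquad A'=\mathcal BA+2(A-A^2). \tag{11}
$$

**Spectral measure.** Let $\hat w$ be the Fourier transform of $w$ in $\lambda$, and put $\rho(d\omega)=\frac1{2\pi}\mathbb E|\hat w(\omega)|^2d\omega$. This measure is symmetric. For a polynomial $Q$, Plancherel's theorem gives
$$
\int\|Q(\partial)w\|^2d\lambda=\int|Q(i\omega)|^2d\rho,\qquad M_j=\int\omega^{2j}d\rho. \tag{12}
$$

**Gaussian data.** In a centered eigendirection of variance $c>0$, the trajectory is $y=\sqrt{c+\sigma^2}\,z$. With $u=\sigma^2/(c+\sigma^2)$ we have $y'=-uy$, $u'=-2u(1-u)$ and $w=u(1-u)y$. It follows that $w^{(n)}=Q_n(u)w$, where
$$
Q_0=1,\qquad Q_{n+1}=(3u-2)Q_n-2u(1-u)\frac{dQ_n}{du},\qquad Q_2=15u^2-18u+4. \tag{13}
$$
The polynomial $Q_n$ has degree $n$ and leading coefficient $(2n+1)!!$. Explicitly, $w=\sqrt c\,\varphi(\lambda+\frac12\log c)\,z$ with $\varphi(x)=e^{-2x}(1+e^{-2x})^{-3/2}$. This function satisfies $|\varphi'|\le2\varphi$ and $\int\varphi^2=\frac14$.

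### B.2 Optimality of Data Prediction and the First-Order EMS

*Proof of Theorem 3.1(a).* Work in one coordinate. If it is almost surely constant, data prediction has zero error there. Otherwise, let $\chi$ be the characteristic polynomial of $L$.

As $\lambda\to-\infty$, we have $e^\lambda Ly=\chi(-1)\zeta+o(1)$ in $L^2$. As $\lambda\to\infty$, we have $Ly=\chi(0)y+b+o(1)$. Finite total error therefore forces $\chi(-1)=\chi(0)=b=0$. Hence $Ly=\prod_{j=1}^{k-1}(\partial-r_j)w$ with real $r_j$. Since $|i\omega-r_j|\ge|\omega|$, the claim follows from (12) applied in this coordinate. ∎

*Proof of Theorem 3.1(b).* A point mass at $x$ has trajectories $x+\sigma z$, on which data prediction is exact. So $L$ annihilates all of them. Divide $L$ on the right by $\partial(\partial+1)$. The remainder has order at most one and annihilates $0$, $1$ and $\sigma$, so it vanishes. This settles $k=1$. For $k=2$ it gives $Ly=w'+\beta(\lambda)w$.

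Take variance $e^{-2\tau}$ in one coordinate and zero in the others. With $\varphi_\tau=\varphi(\cdot-\tau)$, the hypothesis implies $\int\beta^2\varphi_\tau^2<\infty$ and
$$
\int\beta^2\varphi_\tau^2\le-2\int\beta\varphi_\tau\varphi_\tau'.
$$
The function $\bar\beta(\tau)=4\int\beta\varphi_\tau^2$ is $C^1$, because $|\varphi'|\le2\varphi$. By Jensen's inequality,
$$
\bar\beta'\ge4\int\beta^2\varphi_\tau^2\ge\bar\beta^2.
$$
A nonzero solution of this inequality blows up in finite forward or backward time. Thus $\bar\beta\equiv0$, and then $\beta\equiv0$. ∎

*Proof of Proposition 3.2.* Work in one coordinate and put $n=\sigma\epsilon_i$. Then $y'=-n$, $n'=-n-w$ and $f=n-ly$. Integration by parts gives $l=1-\mathbb EA_{ii}=\mathbb E\epsilon_i^2>0$. Hence $\|n\|^2=\sigma^2l$, and differentiating gives $\langle w,n\rangle=-\sigma^2l'/2$.

The EMS minimize $\|f'-sf-b\|$, so we may compare them with $s=l'/l$ and $b=0$. For that choice the residual is $-w-(1-l+l'/l)n$. Its squared norm is
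$$
\|w\|^2+\sigma^2\big[l(1-l)^2+(1-l)l'\big]=\|w\|^2-\sigma^2(1-l)^3-\tfrac12\big(\sigma^2(1-l)^2\big)'.
$$
The last term integrates to zero by Lemma B.1. Finally, $1-l=\mathbb EA_{ii}>0$ whenever $X_i$ is nonconstant. ∎

### B.3 The Universal Inequalities

For a scalar function $F(a)$, write $[F]=\int\sigma^2\,\mathbb E\operatorname{tr}F(A_\lambda)\,d\lambda$.

**Lemma B.2** (One-time identities). *We have $[a^2]=v/2$, the identity (4) holds, and for $\varepsilon>0$,*
$$
\Big[\frac{a^2}{1+\varepsilon a}\Big]\le\frac v2\cdot\frac{\log(1+\varepsilon)}\varepsilon.
$$

*Proof.* By (10), $\sigma^2\mathbb E\operatorname{tr}A^2=\langle w,m\rangle=\frac12(\|m\|^2)'$. As $\lambda$ runs over $\mathbb R$, $\|m\|^2$ goes from $|\mathbb EX|^2$ to $\mathbb E|X|^2$. So $[a^2]=v/2$.

Let $\psi(a)=a^2/(1+\varepsilon a)$ with $\varepsilon\ge0$, and let $\dot\psi$ be its derivative. Differentiate $\sigma^2\mathbb E\operatorname{tr}\psi(A)$ using (11), and integrate over $\lambda$. The boundary terms vanish, leaving
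$$
2\big[\psi-a(1-a)\dot\psi\big]=\int\sigma^2\sum_j\mathbb E\operatorname{tr}\big(\nabla_j(\dot\psi(A))\,\nabla_jA\big)\,d\lambda\ge0. \tag{14}
$$
To see the sign, use an eigenbasis of $A$. Each trace is then a sum of squared entries of $\nabla_jA$, weighted by divided differences of the increasing function $\dot\psi$.

Put $N=\int\sigma^2\mathbb E|\nabla A|^2d\lambda$. For $\varepsilon=0$, (14) reads $2[a^3]-[a^2]=N$. Taking $F=w$ in (10) and using (11) gives $M_0=N+[a^2]-[a^3]$. Together these yield (4).

For $\varepsilon>0$,
$$
\psi-a(1-a)\dot\psi=\frac{a^2}\varepsilon\Big(1-\frac{1+\varepsilon}{(1+\varepsilon a)^2}\Big).
$$
So (14) gives $[a^2(1+\varepsilon a)^{-2}]\le\frac v2(1+\varepsilon)^{-1}$. Averaging this inequality over the parameter range $(0,\varepsilon)$ proves the last claim. ∎

Next define
$$
H(x)=\int\langle w_\lambda,m_{\lambda-x}\rangle\,d\lambda=\frac v2-\int\frac{\sin\omega x}\omega\,d\rho,\qquad G(T)=\int_0^Te^xH(x)\,dx. \tag{15}
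$$
The spectral formula follows from $H(0)=v/2$ and $H'(x)=-\int\cos(\omega x)\,d\rho$. Integrating it gives
$$
G(T)=\frac v2(e^T-1)-\int K_T\,d\rho,\qquad K_T(\omega)=\frac{e^T(\omega^{-1}\sin\omega T-\cos\omega T)+1}{1+\omega^2}. \tag{16}
$$

**Lemma B.3** (Two-time inequalities). *For all $x>0$,*
$$
\text{(i) }G(x)\ge0,\qquad \text{(ii) }H(x)\le\frac v2,\qquad \text{(iii) }\int_0^xe^{-2T}G(T)\,dT\le\frac{3v}8(1-e^{-2x})\log\Big(1+\frac x3\Big).
$$

*Proof.* For $\mu\le\lambda$, let $P_{\mu,\lambda}$ be the Jacobian of the backward flow $\zeta_\lambda\mapsto\zeta_\mu$. It solves $\frac d{d\mu}P_{\mu,\lambda}=A_\mu P_{\mu,\lambda}$ with $P_{\lambda,\lambda}=I$. Since $A\succeq0$, its operator norm is at most one. As a function of $\zeta_\lambda$, the vector $m_\mu$ has Jacobian $\sigma_\mu A_\mu P_{\mu,\lambda}$.

(i) Use $\epsilon'=-e^\lambda w$ and integrate by parts at the times $\mu$ and $\mu+T$:
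$$
\int_0^Te^x\langle w_{\mu+x},m_\mu\rangle dx=\sigma_\mu\langle\epsilon_\mu-\epsilon_{\mu+T},m_\mu\rangle=\sigma_\mu^2\,\mathbb E\operatorname{tr}\big(A_\mu(I-P_{\mu,\mu+T})\big). \tag{17}
$$
The right side is nonnegative, because $A_\mu\succeq0$ and $P$ is a contraction. Its integral over $\mu$ is $G(T)$.

(ii) By (10) and Cauchy–Schwarz,
$$
\langle w_\lambda,m_\mu\rangle=\sigma_\lambda\sigma_\mu\mathbb E\operatorname{tr}(A_\lambda A_\mu P_{\mu,\lambda})\le\tfrac12\sigma_\lambda^2\mathbb E\operatorname{tr}A_\lambda^2+\tfrac12\sigma_\mu^2\mathbb E\operatorname{tr}A_\mu^2.
$$
Integrate with $\mu=\lambda-x$ and use $[a^2]=v/2$.

(iii) Let $\mu=\lambda-x$. The matrix $P_{\mu,\lambda}$ is the limit of ordered products $\prod_{j=1}^ne^{-xA_{t_j}/n}$ over uniform partitions of $[\mu,\lambda]$. Hölder's inequality for Schatten norms bounds the trace of such a product by $\prod_j(\operatorname{tr}e^{-xA_{t_j}})^{1/n}$. The arithmetic–geometric mean inequality then gives
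$$
\operatorname{tr}P_{\mu,\lambda}\le\frac1x\int_\mu^\lambda\operatorname{tr}e^{-xA_t}dt.
$$
With $\phi(s)=e^{-s}-1+s$, it follows that
$$
\int_\mu^\lambda\operatorname{tr}\big(A_t(I-P_{t,\lambda})\big)dt=\operatorname{tr}P_{\mu,\lambda}-d+\int_\mu^\lambda\operatorname{tr}A_t\,dt\le\frac1x\int_\mu^\lambda\operatorname{tr}\phi(xA_t)\,dt.
$$
Multiply by $\sigma_\lambda^2$, take expectations and integrate over $\lambda$. By (17),
$$
\int_0^xe^{-2T}G(T)\,dT\le\frac{1-e^{-2x}}{2x}\,[\phi(xa)].
$$
The function $s^2/2-(1+s/3)\phi(s)$ and its derivative vanish at $0$, and its second derivative is $\frac13(1-(1+s)e^{-s})\ge0$. Hence $\phi(s)\le\frac{s^2/2}{1+s/3}$ for $s\ge0$. Apply Lemma B.2 with $\varepsilon=x/3$. ∎

**Lemma B.4** (Frequency bound). *Let $v>0$. Let $\rho$ be any finite symmetric measure with mass $M_0\ge v/4$ and finite second moment $M_1$. If the function $G$ in (16) is nonnegative on $(0,\infty)$, then $M_1>M_0/5$.*

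*Proof.* Suppose $M_1\le\Omega^2M_0$ with $\Omega=1/\sqrt5$. The curve $x\mapsto e^{i\omega x}$ lies on a sphere in $L^2(\rho)$ and has angular speed at most $\Omega$. Therefore $\int\cos(\omega x)\,d\rho\ge M_0\cos\Omega x$ for $0\le x\le\pi/\Omega$. On that interval,
$$
H(x)\le M_0\big(2-\Omega^{-1}\sin\Omega x\big).
$$
Choose $T$ with $\Omega T=\frac\pi2+\arctan\Omega$, so that $\sin\Omega T-\Omega\cos\Omega T=\sqrt{1+\Omega^2}$. Then
$$
G(T)\le M_0\big(2(e^T-1)-K_T(\Omega)\big)<M_0e^T\Big(2-\frac5{\sqrt6}\Big)<0,
$$
a contradiction. ∎

*Proof of Theorem 3.3.* Lemma B.2 gives (4). The equality $M_0=v/4$ holds exactly when $\nabla A\equiv0$. This means that $\log p_\lambda$ is quadratic, which holds exactly when $X$ is Gaussian.

Lemmas B.3(i) and B.4 give $M_1>M_0/5$. By Cauchy–Schwarz, $M_{j+1}/M_j$ is nondecreasing in $j$, and (5) follows. ∎

*Proof of Theorem 3.4.* By (12),
$$
\mathcal E(L_k^{\kappa,\beta})=M_{k-1}-(2\kappa-\beta^2)M_{k-2}+\kappa^2M_{k-3}\le M_{k-1}-\kappa^2(5M_{k-2}-M_{k-3}).
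$$
The last bracket is positive by (5). If $v=0$, then $w=0$. ∎

### B.4 Uniform Improvement at Finite Step Size

*Proof of Theorem 3.5.* The inequalities of Lemma B.3 are homogeneous in $(v,\rho)$. We may therefore divide $\rho$ by $v$ and take $v=1$. All constants in this proof are universal.

**Step 1: bounds on the spectrum.** Put $d\nu=\omega^{-2}d\rho$ and
$$
V(x)=2\int(1-\cos\omega x)\,d\nu,\qquad\text{so that}\qquad V'=1-2H.
$$
By Lemma B.3(ii), $V$ is nondecreasing on $[0,\infty)$. By Lemma B.3(i),
$$
\int_0^xH=e^{-x}G(x)+\int_0^xe^{-T}G(T)\,dT\ge0,
$$
so $V(x)\le x$. Evaluate this bound at $x=1/R$, and also average it over $x\in[0,2/R]$. For every $R>0$ we obtain
$$
\rho([-R,R])\le CR,\qquad \nu(|\omega|\ge R)\le1/R. \tag{18}
$$
Write $\theta=\omega h$. For $|\theta|>\pi$ we have $1-\frac{\sin\theta}\theta\ge1-\frac1{2\pi}>0.84$. Monotonicity of $V$ then gives
$$
V(h)\ge\frac1h\int_0^hV=2\int\Big(1-\frac{\sin\theta}\theta\Big)d\nu\ge\frac53\,\nu(|\theta|>\pi). \tag{19}
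$$

**Step 2: the error multiplier.** Put $q=1-e^{-i\theta}$ and
$$
e_h(\theta)=\mathbb E_\xi e^{i\xi\theta}-1-c_1q-c_2q^2,\qquad \Gamma_h=-\operatorname{Re}(e_h\bar q).
$$
By Plancherel's theorem,
$$
\mathcal R_h(\kappa,0)=\frac{(1-e^{-h})^2}h\int\big|e_h+\tfrac38\kappa h^2q\big|^2d\nu.
$$
Since $\int|q|^2d\nu=V(h)$, the theorem is equivalent to
$$
J:=\int\Gamma_h\,d\nu-\frac{h^2}{16}V(h)>0.
$$
At $h=0$, the variable $\xi$ is uniform and $(c_1,c_2)=(\frac12,\frac5{12})$. Using $\operatorname{Re}(1/q)=\frac12$, we find
$$
\Gamma_0=g_0|q|^2,\qquad g_0(\theta)=1-\frac{\sin\theta}\theta+\frac5{12}(1-\cos\theta).
$$

**Step 3: frequencies the grid does not resolve.** The density of $\xi$ is at $L^1$ distance $h/4+O(h^2)$ from the uniform density, and $c_1,c_2$ differ from their limits by $O(h)$. For $|\theta|>\pi$ and small $h$, completing the square gives
$$
\Gamma_h-\frac{3h^2}{40}|q|^2\ge(0.84-Ch)|q|^2-\Big(\frac h4+Ch^2\Big)|q|\ge-\frac{h^2}{50}.
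$$
We have $\frac3{40}-\frac1{16}=\frac1{80}>\frac1{50}\cdot\frac35$. So (19) yields
$$
J\ge\int_{|\theta|\le\pi}\Big(\Gamma_h-\frac{3h^2}{40}|q|^2\Big)d\nu=h^4\int_{|\omega|\le\pi/h}F_h\,d\rho, \tag{20}
$$
where
$$
F_h(\omega)=\Big(\frac{g_h(\theta)}{h^2}-\frac3{40}\Big)\frac{|q|^2}{\theta^2},\qquad g_h=-\operatorname{Re}\frac{e_h}q.
$$
Quadratic interpolation gives $e_h=O(\theta^3)$. Hence $g_h(\theta)/\theta^2$ is smooth on $(h,\theta)\in[0,1]\times[-\pi,\pi]$. At $h=0$ it is positive, with value $3/8$ at $\theta=0$. Two facts follow:

- $F_h\to\frac38(\omega^2-\frac15)$ locally uniformly as $h\to0$.
- There is a constant $R_0\ge1$ such that $F_h\ge0$ on $R_0\le|\omega|\le\pi/h$ for all small $h$.

**Step 4: compactness.** Suppose the theorem fails along $h_n\to0$, for data of arbitrary dimensions with normalized spectral measures $\rho_n$. By (18), a subsequence converges vaguely to a locally finite symmetric measure $\rho$.

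Let $0\le\chi\le1$ be continuous, compactly supported and equal to one on $[-R_0,R_0]$. Then (20) gives $\int\chi F_{h_n}d\rho_n\le0$ for large $n$. Hence $\int\chi\,(\omega^2-\frac15)\,d\rho\le0$. Letting $\chi\uparrow1$ shows that $\rho$ has finite mass and second moment, with
$$
M_1\le M_0/5.
$$

The kernels $K_T$ are $O((1+\omega^2)^{-1})$, locally uniformly in $T$. By (16) and (18), the functions $G_n$ therefore converge pointwise and locally boundedly to the function $G$ associated with $\rho$. So parts (i) and (iii) of Lemma B.3 hold for $\rho$. Expanding (iii) at $x=0$ gives
$$
\frac{x^2}4-\Big(\frac14+\frac{M_0}6\Big)x^3\le\frac{x^2}4-\Big(\frac14+\frac1{24}\Big)x^3+O(x^4).
$$
Thus $M_0\ge1/4$, and Lemma B.4 gives $M_1>M_0/5$. This is a contradiction. ∎

### B.5 Global Error on Gaussian Data

*Proof of Theorem 3.6.* The solver commutes with translations and rotations, and it is exact in directions of zero variance. In a direction of variance $c>0$, rescaling the state and shifting $\lambda$ reduce the problem to $c=1$ with a different grid offset $\tau$.

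For $c=1$ and $z=1$, the exact trajectory is $Y(\lambda)=(1+e^{-2\lambda})^{1/2}$ and the denoiser is $y/Y^2$. Allow $\tau$ to be complex with $|\operatorname{Im}\tau|\le3/2$. Since $3/2<\pi/2$, the function $Y$ is holomorphic on this strip and $|Y|\asymp1+e^{-\operatorname{Re}\lambda}$. The estimates below are uniform on the strip and for bounded $(\kappa,\beta)$.

Write (6) as $y_{n+1}=e^{-h}y_n+\sum_{j=0}^2b_jm_{n-j}$, where $b_j=O(h)$. Put $Y_n=Y(\lambda_n)$ and $y_n=r_nY_n$. Then
$$
r_{n+1}-r_n=-\eta(\lambda_n)r_n+\sum_{j=1}^2\frac{b_j}{Y_{n-j}Y_{n+1}}(r_{n-j}-r_n), \tag{21}
$$
where $\eta(\lambda)$ is the one-step error from exact values, divided by $Y(\lambda+h)$. By Taylor's formula and (13),
$$
\eta(\lambda)=\tfrac38h^4u(1-u)\,(Q_2+\beta Q_1+\kappa)(u)+O\big(h^5e^{-2|\operatorname{Re}\lambda|}\big).
$$
In particular $\sum_n|\eta(\lambda_n)|=O(h^3)$.

Put $\delta_n=r_{n+1}-r_n$, so that $r_n=1+\sum_{j<n}\delta_j$. Equation (21) becomes $\delta=-\eta+\mathcal K\delta$ in $\ell^1(\mathbb Z)$, with $\|\mathcal K\|=O(h)$. For small $h$, the Neumann series gives a unique solution, and $\|\delta+\eta\|_1=O(h^4)$.

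The limit $r_\infty(\tau)=1+\sum_n\delta_n$ is therefore bounded and holomorphic in $\tau$, and continuous in $\beta$. By uniqueness it is $h$-periodic in $\tau$. Shifting the contour shows that its $j$-th Fourier coefficient is $O(e^{-3\pi|j|/h})$. For real $\tau$ it thus differs from its mean $\bar r$ by $O(e^{-9/h})$.

Using $|d\lambda|=du/(2u(1-u))$, $\int_0^1Q_2=0$ and $\int_0^1Q_1=-\frac12$, we find
$$
\bar r=1-\frac1h\int_{\mathbb R}\eta\,d\lambda+O(h^4)=1-\frac3{16}\Big(\kappa-\frac\beta2\Big)h^3+O(h^4).
$$
Take $\kappa=\frac16$. The intermediate value theorem gives $\beta_h=\frac13+O(h)$ with $\bar r=1$, which proves (b). Part (a) follows from (7) and Theorem 3.4, since $\frac5{36}+\frac19\le\frac13$. ∎

### B.6 The Minimax Parameterization

*Proof of Theorem 4.1.* The substitution $s=e^{-2x}$ turns the Fourier transform of $\varphi$ into a beta integral:
$$
\hat\varphi(\omega)=\pi^{-1/2}\,\Gamma\big(1+\tfrac{i\omega}2\big)\,\Gamma\big(\tfrac12-\tfrac{i\omega}2\big),\qquad |\hat\varphi(\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega}.
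$$
Summing over eigendirections, every Gaussian has
$$
d\rho=\frac{v\,\omega}{2\sinh\pi\omega}\,d\omega.
$$
Expanding $1/\sinh$ as a geometric series gives the stated value of $M_{k-1}$.

This weight is proportional to $|\Gamma(1+i\omega)|^2$. Its monic orthogonal polynomials are the Meixner–Pollaczek polynomials with parameters $(1,\pi/2)$, which satisfy $\pi_{n+1}=\omega\pi_n-\frac{n(n+1)}4\pi_{n-1}$ [22]. Since $S_n(i\omega)=i^n\pi_n(\omega)$, the polynomial $S_{k-1}$ minimizes (12) among monic polynomials of its degree. The minimum is
$$
\frac v4\prod_{n=1}^{k-1}\frac{n(n+1)}4=v\,e_k,\qquad e_k:=\frac{k!\,(k-1)!}{4^k}.
$$
Finally,
$$
\frac{\mathcal E(L_k^{++})}{\mathcal E(L_k^*)}=\Big(\frac4\pi\Big)^{2k}\cdot4^{-k}\binom{2k}k\sum_{j\ge1\text{ odd}}j^{-2k}.
$$
The factor after $(4/\pi)^{2k}$ is at most $\pi^2/16<1$, and it is of order $k^{-1/2}$. ∎

In the variable $u$, we have $\varphi^2|d\lambda|=\frac12u\,du$. The minimality just proved therefore says that
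$$
\int_0^1uQ(u)^2du\ge2e_k \tag{22}
$$
for every $Q$ of degree $k-1$ with leading coefficient $(2k-1)!!$.

*Proof of Theorem 4.2.* Put $t=\sigma^2$ and $u_j=jt/(1+jt)$. Every squared eigenvector entry equals $1/d$. At each $\lambda$, coordinate $i$ therefore satisfies
$$
\mathbb E(Ly)_i^2\ge\frac1d\,\Sigma(P_i),\qquad \Sigma(P)=\sum_{j=1}^d t\,\frac{P(u_j)^2}{u_j}.
$$
Here $P_i$ is determined by the coefficients of $L$ at $\lambda$. It has degree $k+1$ and leading coefficient $-(2k-1)!!$.

Let $I_d=[\sqrt{\log d},\ \frac12\log d-\sqrt{\log d}]$. Uniformly on this interval, $t\to0$ and $td\to\infty$. Its length is $(\frac12+o(1))v$, because $v=\sum_{j\le d}1/j$.

Consider any sequence of points $\lambda\in I_d$ and polynomials of the above form along which $\Sigma$ stays bounded. The terms with $1\le jt\le2$ converge to a positive definite quadratic form in the coefficients. So the coefficients are bounded, and a subsequence of the polynomials converges to some $P$. Taking Riemann sums in the variable $jt$ on compact subintervals of $(0,\infty)$ gives
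$$
\liminf\Sigma\ge\int_0^1\frac{P(u)^2}{u(1-u)^2}\,du. \tag{23}
$$
This integral is finite only if $P=u(1-u)Q$, and then it is at least $2e_k$ by (22). Hence $\|Ly\|^2\ge2e_k-o(1)$, uniformly in $L$ and in $\lambda\in I_d$. Integrating over $I_d$ proves the first claim.

For the EMS, direct calculation gives $b=0$, $l=\frac1d\sum_ju_j$ and $s=\frac12(\log\operatorname{Var}f_i)'$, where
$$
d\cdot\operatorname{Var}f_i=l\,\big(W-(1-l)v\big),\qquad W=\sum_{j=1}^d\frac{1-u_j}j.
$$
For $n\ge1$ we have $|u_j^{(n)}|\le C_nu_j(1-u_j)$. Uniformly on $I_d$, it follows that
$$
v\,|(1-l)^{(n)}|\le C_nv\,\frac{\log(1+td)}{td}\to0\quad(n\ge0),\qquad |W^{(n)}|\le C_n\sum_j\frac t{(1+jt)^2}\le C_n\quad(n\ge1).
$$
Also $W\ge\frac12\sum_{j\le1/t}1/j\to\infty$. Thus $l-1$ and $s$ tend to zero together with all their derivatives.

The polynomial of $L_k^{\rm v3}$ therefore converges to $u(1-u)Q_{k-1}$, the polynomial of data prediction. By (23), uniformly on $I_d$,
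$$
\|L_k^{\rm v3}y\|^2\ge\int_0^1uQ_{k-1}^2\,du-o(1)=\frac{2\,\mathcal E(L_k^{++})}v-o(1).
$$
Integrating over $I_d$ proves the second claim. ∎
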